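\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathscr C}
\newcommand{\LL}{\mathcal L}
\newcommand{\Sa}{\mathcal S}
\newcommand{\cc}{\mathfrak c}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\er}{\operatorname{er}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Multiclass learnability versus measurability:\\ the case of uncountably many labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanneke, Moran and Zhang asked whether universally consistent classification is possible with uncountably many labels, and what the learning rates are in that case. We answer both questions. For universally measurable rules the theory breaks down: there is a compact class of DS dimension one on which every such rule has error one at all sample sizes. Suppose instead that a rule need only be measurable under each realizable distribution. Then Martin's Axiom restores the theory for every standard Borel label space. One rule is consistent for all measurable targets, every class of finite DS dimension is PAC learnable with sample complexity of optimal order, and the trichotomy of universal rates holds. An additional axiom is unavoidable, because the existence of a universally consistent rule turns out to be independent of ZFC. The positive results rest on Pestov's idea of well-ordering the concepts.
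\end{abstract}

\section{Introduction}

The main facts about realizable classification with countably many labels can be collected in one statement. The terms are defined in Section \ref{s:setting}.

\begin{theorem}\label{th:known}
Let the label space be countable, and let $\C$ be a measurable concept class.
\begin{enumerate}
\item There is a universally consistent learning rule.
\item $\C$ is PAC learnable if and only if its DS dimension $d$ is finite. The sample complexity is then $O((d+\log(1/\delta))/\epsilon)$.
\item Let $\C$ be nondegenerate. If it has no infinite Littlestone tree, its optimal rate is $e^{-n}$. If it has such a tree but no infinite DSL tree, its optimal rate is $1/n$. Otherwise it is learnable, but requires arbitrarily slow rates.
\end{enumerate}
\end{theorem}

Part 1) is from \cite{HKSW}. The equivalence in 2) is due to Daniely and Shalev-Shwartz \cite{DS} and Brukhim \emph{et al.} \cite{BCDMY}, and 3) is due to Hanneke, Moran and Zhang \cite{HMZ}. The optimal bound in 2), and the removal of logarithmic factors from 3), are due to Pabbaraju \cite{Pab}.

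The combinatorial arguments of \cite{BCDMY,Pab} work for any set of labels. However, they produce the rule by a compactness argument, which does not guarantee that its error is a random variable. For countably many labels, measurability is established in \cite{HMZ}. For uncountably many, that paper leaves two problems open (see its Introduction and Section 1.3). Is there a universally measurable rule which is universally consistent? What are the universal rates?

Our first result is that universally measurable rules fail already in dimension one. For such rules, all three parts of Theorem \ref{th:known} become false.

\begin{theorem}\label{th:zfc}
Let the domain and the label space be Cantor spaces. There are a compact class $\C$ of continuous concepts, of DS dimension one, and a probability measure $\mu$ on the domain with the following property. For every universally measurable rule, randomized or not, there is a target in $\C$ on which the rule has $\mu$-error one, almost surely, at every sample size.
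\end{theorem}

Universal measurability is more than is needed to define learning. Pestov \cite{Pestov} only asks that the error be measurable for each fixed target and distribution. In this framework he showed that Martin's Axiom (MA) removes the usual measurability assumption on a binary class of finite VC dimension. His rule returns the first consistent concept in a shortest well-ordering of the class. A fixed target then meets fewer than continuum many competitors, and under MA these behave like countably many. The choice of the consistent concept matters even without additional axioms \cite{CFR}.

We call a rule \emph{weakly measurable} if it is measurable under each realizable distribution. This implies Pestov's condition on the error. Our main result says that, with this change, nothing in Theorem \ref{th:known} depends on the number of labels.

\begin{theorem}[Assuming MA]\label{th:main}
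For weakly measurable rules, all three parts of Theorem \ref{th:known} hold for every standard Borel label space. Part 2) holds for every concept class, measurable or not.
\end{theorem}

Part 1) provides a rule which, from finitely many random values of an arbitrary Borel function $[0,1]\to\mathbb R$, predicts the next value \emph{exactly}, with probability tending to one. This cannot be proved from the usual axioms.

\begin{theorem}\label{th:indep}
If ZFC is consistent, then the existence of a weakly measurable, universally consistent rule for Cantor domain and label space is independent of ZFC.
\end{theorem}

Pestov's rule cannot be used unchanged, since some learnable multiclass problems defeat every rule with values in the class \cite{DS}. We apply the well-ordering to small subsamples instead. For consistency, each labelled point is replaced by the index of the first concept passing through it, which makes the problem countable. In dimension $d$ we take the shortest initial segment that explains every $d+1$ points of the sample. At most $d+1$ points determine this segment, and within it the compactness argument can be carried out measurably. Prediction by the first consistent function also occurs, without random sampling, in the work of Hardin and Taylor \cite{HT}.

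After fixing the setting, we present the example behind Theorem \ref{th:zfc}. We then prove Theorem \ref{th:main}, and finally Theorem \ref{th:indep}.

\section{The setting}\label{s:setting}

The \emph{domain} $\Omega$ and the \emph{label space} $Y$ are non-empty standard Borel spaces, which we may regard as Borel subsets of $[0,1)$. Put $Z=\Omega\times Y$ and $\cc=2^{\aleph_0}$. A set or a map is \emph{universally measurable} if it is measurable for the completion of every Borel probability measure. Analytic sets are universally measurable, and so are compositions of universally measurable maps; see \cite{Kechris} for background.

A \emph{concept} is a universally measurable map $\Omega\to Y$, and a \emph{concept class} $\C$ is a non-empty set of concepts. The class is \emph{measurable} if $\C=\{h(\theta,\cdot):\theta\in\Theta\}$ for a standard Borel space $\Theta$ and a Borel map $h$.

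For a Borel probability measure $P$ on $Z$, put $\er_P(h)=P\{(x,y):h(x)\ne y\}$. We call $P$ \emph{realizable} if $\inf_{c\in\C}\er_P(c)=0$. Throughout, $z_i=(x_i,y_i)$ are independent with law $P$, and $\mu$ is the marginal of $P$ on $\Omega$.

A \emph{learning rule} is a sequence of maps $\LL_n\colon Z^n\times\Omega\to Y$. Its \emph{hypothesis} is $h_n=\LL_n(z_1,\dots,z_n,\cdot)$. The rule is \emph{universally measurable} if every $\LL_n$ is, as required in \cite{BHMHY,HMZ}. It is \emph{weakly measurable} for $\C$ if all its hypotheses are universally measurable and, for every realizable $P$, each $\LL_n$ is measurable for the completion of $P^{\otimes n}\otimes\mu$. In that case $\er_P(h_n)$ is a random variable, by Fubini's theorem.

A rule is \emph{PAC} with sample complexity $n(\epsilon,\delta)$ if $\Pr[\er_P(h_n)>\epsilon]\le\delta$ for all realizable $P$ and all $n\ge n(\epsilon,\delta)$. It \emph{learns} $\C$ if $\E\,\er_P(h_n)\to0$ for every realizable $P$. It is \emph{universally consistent} if it learns the class of all concepts.

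Following \cite{BHMHY}, $\C$ is \emph{learnable at rate} $R$ if some rule satisfies $\E\,\er_P(h_n)\le CR(cn)$ for all realizable $P$ and all $n$, with constants $C,c>0$ depending on $P$. It is \emph{not learnable faster than} $R$ if for every rule there are a realizable $P$ and $C,c>0$ such that the opposite inequality holds for infinitely many $n$. A rate with both properties is \emph{optimal}. The class \emph{requires arbitrarily slow rates} if the second property holds for every $R\to0$. It is \emph{nondegenerate} if two of its concepts agree at one point and differ at another.

A \emph{sample} is a finite partial function from $\Omega$ to $Y$, identified with its graph. Samples form a standard Borel space $\Sa$. A sample is \emph{realizable} if a member of $\C$ extends it. We write $s_n=\{z_1,\dots,z_n\}$. A \emph{predictor} $g\colon\Sa\times\Omega\to Y$ defines a rule by $h_n=g(s_n,\cdot)$. Wherever we leave a prediction undefined, it equals a fixed default label.

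A \emph{pseudo-cube} on a finite set $T$ is a non-empty finite set $Q\subseteq Y^T$ such that, for every $q\in Q$ and $x\in T$, some $q'\in Q$ differs from $q$ exactly at $x$. Its restriction to a subset of $T$ is again a pseudo-cube. The \emph{DS dimension} of $\C$ is the supremum of $|T|$ over those $T\subseteq\Omega$ for which $\C|_T$ contains a pseudo-cube.

In a \emph{DSL tree}, each internal node at depth $t\ge0$ carries a pseudo-cube on $t+1$ points of $\Omega$, whose elements label the edges to its children. The union of the labels along each finite path from the root must be a realizable sample. A \emph{Littlestone tree} is defined in the same way, with a two-element pseudo-cube on one point at each internal node. A class of finite DS dimension has no infinite DSL tree.

\section{Compactifying an infinite pseudo-cube}

Brukhim \emph{et al.} \cite{BCDMY} use an infinite tree to show that finiteness is essential in the definition of a pseudo-cube. They also construct pseudo-cubes from cosets of subgroups. The following example is a tree-like system of cosets which carries an invariant probability measure.

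\begin{example}\label{ex:series}
Let $\mathcal R$ be the ring of all formal sums, possibly infinite, of words in non-commuting letters $X_1,X_2,\dots$, with coefficients in $\F_2$. Give it the product topology. Words are well-ordered by length and then lexicographically. The least word of a product of two non-zero series is the product of their least words, so $\mathcal R$ has no zero divisors.

The series with constant term $1$ form a compact group $G$, homeomorphic to the Cantor space. Let $\lambda$ be its Haar probability measure. Take $Y=G$, and let $\Omega$ be the space of all sets of positive integers, with the coin-tossing measure $\mu$.

For $x\in\Omega$, let $\pi_x$ be the ring endomorphism which deletes every word containing a letter $X_i$ with $i\in x$. Put $K_x=\pi_x(G)$ and
\[
c_g(x)=g\,\pi_x(g)^{-1},\qquad \C=\{c_g:g\in G\}.
\]
The map $(g,x)\mapsto c_g(x)$ is continuous, so $\C$ is a measurable class, compact in the uniform topology. Since $\pi_x$ is an idempotent homomorphism,
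\begin{equation}\label{eq:coset}
c_g(x)=c_{g'}(x)\iff g^{-1}g'\in K_x .
\end{equation}
\end{example}

The next proof adapts the argument by which Magnus embedded free groups in power series rings \cite{Magnus}.

\begin{lemma}
The class in Example \ref{ex:series} has DS dimension one.
\end{lemma}

\begin{IEEEproof}
The class has more than one element, so its dimension is at least one. A pseudo-cube on $\{x,x'\}$ is the edge set of a finite bipartite graph with all degrees at least two, and so contains a cycle. By \eqref{eq:coset}, a cycle gives a relation
\[
k_1k_2\cdots k_{2m}=1,\qquad m\ge2,
\]
with $k_t\in K_x\setminus K_{x'}$ for odd $t$ and $k_t\in K_{x'}\setminus K_x$ for even $t$.

Let $\pi=\pi_{x\cup x'}$, so that $\pi(G)=K_x\cap K_{x'}$. Put $e_t=\pi(k_1\cdots k_t)$, and define $a_t$ by $1+a_t=e_{t-1}k_te_t^{-1}$. As $e_0=e_{2m}=1$,
\begin{equation}\label{eq:product}
(1+a_1)(1+a_2)\cdots(1+a_{2m})=1.
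\end{equation}
We have $\pi(a_t)=0$. Also $a_t\neq0$, because $k_t\notin\pi(G)$. Finally, $1+a_t$ lies in $K_x$ for odd $t$ and in $K_{x'}$ for even $t$.

Colour $X_i$ red if $i\in x'\setminus x$, and blue if $i\in x\setminus x'$. For odd $t$, every word of $a_t$ has a red letter and no blue one. For even $t$ the colours are exchanged. Given a word, erase its uncoloured letters and count the maximal blocks of one colour. A word occurring in a product of $l$ of the $a_t$ has at most $l$ blocks. Every word of the non-zero series $a_1\cdots a_{2m}$ has exactly $2m$ blocks. These words therefore cannot cancel in the expansion of \eqref{eq:product}, a contradiction.
\end{IEEEproof}

\subsection*{Proof of Theorem \ref{th:zfc}}

Let $\LL$ be universally measurable. For $\mu^{\otimes(n+1)}$-almost every $(x_1,\dots,x_n,x)$ there is an integer $i\in x\setminus\bigcup_jx_j$. Fix such a tuple and such an $i$. The set
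\[
A=\{g\in G:\LL_n((x_j,c_g(x_j))_{j\le n},x)=c_g(x)\}
\]
is $\lambda$-measurable. The elements $u_k=1+X_i^k$, $k\ge1$, belong to every $K_{x_j}$. They lie in different cosets of $K_x$, since they are distinct and $\pi_x(u_k)=1$. Thus, for each $g$, the concepts $c_{gu_k}$ agree at $x_1,\dots,x_n$ and take pairwise different values at $x$. At most one $gu_k$ is in $A$.

It follows that the translates $Au_k^{-1}$ are pairwise disjoint, whence $\lambda(A)=0$. By Fubini's theorem, for $\lambda$-almost every $g$ the error on the target $c_g$ is almost surely one, for every $n$. For a randomized rule, fix the seed together with the tuple. \done

\begin{remark}
The argument also shows that the theorem of \cite{BCDMY}, for deterministic rules, cannot be proved in ZF with Dependent Choice, even on a countable domain. Restrict $\C$ to the singletons $\{i\}$. Since $u_k\to1$, each of the countably many sets $A$ is meagre as soon as it has the Baire property. In Shelah's model \cite{Shelah} all subsets of $G$ have this property. There, for every rule, some target is mispredicted at every unseen point after every sample. Under the uniform distribution on $2n$ points, the error after $n$ examples is then at least $1/2$.
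\end{remark}

\section{Learnability under Martin's Axiom}

We use MA only through the following result. It holds trivially under the Continuum Hypothesis.

\begin{theorem}[Martin--Solovay \cite{MS}]\label{th:ms}
Assume MA. For a completed Borel probability measure on a standard Borel space, a union of fewer than $\cc$ measurable sets is measurable, and differs by a null set from a countable subunion.
\end{theorem}

In particular, universally measurable sets are closed under unions and intersections of fewer than $\cc$ sets. Hence a map glued from fewer than $\cc$ universally measurable maps, on universally measurable sets, is universally measurable. We assume MA in this section and the next.

A class may have more than $\cc$ concepts, so we well-order their Borel pieces. Enumerate as $(B_\alpha,b_\alpha)$, $\alpha<\cc$, with repetitions allowed, all pairs consisting of a Borel set $B\subseteq\Omega$ and a Borel map $b\colon\Omega\to Y$ which agrees on $B$ with a member of $\C$. Let $\Gamma_\alpha$ be the graph of $b_\alpha|_{B_\alpha}$. The ordinal
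\[
\alpha(s)=\min\{\alpha:s\subseteq\Gamma_\alpha\}
\]
is defined exactly for the realizable samples $s$. We write $\alpha(z)$ for $\alpha(\{z\})$. For $\beta<\cc$, the sets $\{s:\alpha(s)\le\beta\}$ and $\{s:\alpha(s)=\beta\}$ are universally measurable.

The next lemma is the form in which we use Pestov's observation.

\begin{lemma}\label{l:bounded}
For every realizable $P$ there is $\gamma<\cc$ such that, almost surely, all $s_n$ are realizable samples with $\alpha(s_n)\le\gamma$. Moreover, $P$ is carried by the graph of a Borel map.
\end{lemma}

\begin{IEEEproof}
Every concept agrees with a Borel map on a Borel set of full $\mu$-measure. So there are $\alpha_k$ with $P(\Gamma_{\alpha_k})>1-2^{-k}$. The Borel set $\liminf_k\Gamma_{\alpha_k}$ is the graph of a partial function, and has full measure by the Borel--Cantelli lemma. Each of its finite subsets lies in some $\Gamma_{\alpha_k}$. As $\cc$ has uncountable cofinality, $\gamma=\sup_k\alpha_k<\cc$.
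\end{IEEEproof}

\subsection*{Proof of part 1) of Theorem \ref{th:main}}

Let $\C$ be the class of all concepts. Given $n\geq 1$, put $k=\lfloor\frac12\log_2n\rfloor$ and divide $[0,1)\supseteq\Omega$ into $2^k$ dyadic cells. To predict at $x$, take the first $z_j$ for which $x_j$ is in the cell of $x$, if there is one, and return
\[
b_{\alpha(z_j)}(x).
\]
Every hypothesis is Borel. Fix a realizable $P$, and take $\gamma$ from Lemma \ref{l:bounded}. On the set of full measure where all $\alpha(z_j)\le\gamma$, the rule is glued from fewer than $\cc$ Borel maps. It is therefore weakly measurable.

The sets $E_\beta=\{z:\alpha(z)=\beta\}$, $\beta\le\gamma$, partition a set of full measure. By Theorem \ref{th:ms}, there is a countable set $N$ of ordinals with $\sum_{\beta\in N}P(E_\beta)=1$. Since $P$ is carried by a Borel graph, $E_\beta$ coincides up to a $P$-null set with $D_\beta\times Y$ for a Borel set $D_\beta\subseteq\Omega$. Let $p_{\beta,k}(x)$ be the conditional $\mu$-probability of $D_\beta$ in the cell of $x$. By martingale convergence, $p_{\beta,k}\to\mathbf 1_{D_\beta}$ almost everywhere.

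Let $z=(x,y)$ be a test point. Its cell contains no training point with probability
\[
\sum_I\mu(I)(1-\mu(I))^n\le\frac{2^k}{n+1}.
\]
Given that its cell is $I$ and is occupied, $z$ and the selected $z_j$ are independent with law $P(\cdot\mid I\times Y)$. If they lie in the same $E_\beta$, the prediction is $b_\beta(x)=y$. Hence
\[
1-\E\,\er_P(h_n)\ge\sum_{\beta\in N}\int p_{\beta,k}^2\,d\mu-\frac{2^k}{n+1}.
\]
By Fatou's lemma, the lower limit of the right-hand side is at least $\sum_{\beta\in N}\mu(D_\beta)=1$. \done

\medskip
For the rates we use one-inclusion prediction \cite{HLW,DS}. The finite statement we need is Pabbaraju's theorem \cite{Pab}, which builds on the spanning lemma of \cite{HMMS}. We include a version of their argument for completeness.

\begin{lemma}[\cite{HMMS,Pab}]\label{l:finite}
Let $W\subseteq Y^m$ be finite, and suppose that no restriction of $W$ to $d+1$ coordinates contains a pseudo-cube. Then there are sets $D_v\subseteq\{1,\dots,m\}$, $v\in W$, of size at most $d$, such that $i\in D_v\cup D_{v'}$ whenever $v,v'$ differ exactly at $i$.
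\end{lemma}

\begin{IEEEproof}
We may assume $m>d$. Let $U\subseteq W$, and let $I$ be a set of more than $d$ coordinates. As $U|_I$ contains no pseudo-cube, it can be listed as $u_1,u_2,\dots$ so that, for some $i_k\in I$, no element after $u_k$ agrees with $u_k$ off $i_k$. The indicators of ``agreeing with $u_k$ off $i_k$'' form a triangular system, hence a basis of the real functions on $U|_I$. By induction on $|I|$, the space $\mathbb R^U$ is spanned by functions of at most $d$ coordinates. Choose a basis of such functions.

An \emph{$i$-line} is a subset of $Y^m$ obtained by fixing all coordinates but the $i$th, tagged with $i$. The basis functions not involving $i$ are independent and constant on $i$-lines. Their number is thus at most the number of $i$-lines meeting $U$. Summing over $i$, at least $(m-d)|U|$ lines meet $U$. By Hall's theorem, each $v\in W$ can be given $m-d$ of the lines through it, with no line given twice. Let $D_v$ consist of the remaining directions.
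\end{IEEEproof}

The passage to infinite $W$ by compactness \cite{BCDMY} cannot be made measurable in general, by Theorem \ref{th:zfc}. It can be made so on each initial segment of our enumeration.

\begin{lemma}\label{l:orient}
Let $\beta<\cc$, let $\Pi$ be a standard Borel space, and let $A\subseteq\Pi\times\Sa$ be universally measurable. Suppose that no section $A_p$ contains a pseudo-cube on $d+1$ points. Call a sample $s$ \emph{$p$-allowed} if $\alpha(z)\le\beta$ for all $z\in s$, and all $(d+1)$-element subsets of $s$ are in $A_p$.

There is a universally measurable $f\colon\Pi\times\Sa\times\Omega\to Y$ such that $f(p,s,x)=s(x)$ for $x\in\dom s$ and, for every $p$ and every $p$-allowed $s$,
\[
\#\{(x,y)\in s: f(p,s\setminus\{(x,y)\},x)\ne y\}\le d.
\]
\end{lemma}

\begin{IEEEproof}
Fix $m\geq 1$, and let $w=(p,x_1,\dots,x_m)$ range over tuples with $x_1<\dots<x_m$. Let $J$ be the set of $m$-tuples of ordinals $\le\beta$. It has fewer than $\cc$ finite subsets. For $j\in J$ put
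\[
v_j(w)=\{(x_i,b_{j_i}(x_i)):i\le m\}.
\]
Call $j$ \emph{active} at $w$ if all $(d+1)$-element subsets of $v_j(w)$ are in $A_p$. Every $p$-allowed sample on $\{x_1,\dots,x_m\}$ equals $v_j(w)$ for an active $j$.

An \emph{assignment} on $F\subseteq J$ gives each $j\in F$ a set $D_j\subseteq\{1,\dots,m\}$ of size at most $d$. It is \emph{valid} at $w$ if $i\in D_j\cup D_{j'}$ whenever $j,j'\in F$ are active and $v_j(w),v_{j'}(w)$ differ exactly at $x_i$. By Lemma \ref{l:finite}, every finite $F$ has a valid assignment. For a fixed assignment on a finite $F$, validity is a universally measurable condition on $w$.

Well-order $J$, and order the finitely many possible values of $D_j$. We choose the sets $D_j(w)$ by recursion on $j$, preserving the following property:
\begin{quote}
$(*)$ every finite $F\subseteq J$ has an assignment which is valid at $w$ and agrees with the choices made so far.
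\end{quote}
Some value of $D_j(w)$ preserves $(*)$. Otherwise each value would be refuted by a finite set, and the union of these sets with $\{j\}$ would refute $(*)$ before the choice. Take the first value that works. Property $(*)$ persists at limit stages because $F$ is finite. The resulting assignment is valid on all of $J$.

Each map $w\mapsto D_j(w)$ is universally measurable, by induction on $j$. Indeed, the set of $w$ at which a given value preserves $(*)$ is an intersection over the finite sets $F$. Each term is a finite Boolean combination of validity conditions and level sets of earlier maps $D_{j'}$. Theorem \ref{th:ms} applies.

Now let $|s|=m-1$ and $x\notin\dom s$. Form $w$ from $p$ and $\dom s\cup\{x\}$, and let $x=x_i$. Put $f(p,s,x)=b_{j_i}(x)$ if there is an active $j$ with $s\subseteq v_j(w)$ and $i\notin D_j(w)$. By validity, the value does not depend on $j$. The map $f$ is universally measurable by gluing. When a point is removed from an allowed sample $v_j(w)$ with $j$ active, $f$ can err only at those $x_i$ with $i\in D_j(w)$.
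\end{IEEEproof}

For a predictor $g$, denote the number of leave-one-out errors by
\[
M_g(s)=\#\{(x,y)\in s:g(s\setminus\{(x,y)\},x)\ne y\}.
\]
The first assertion below is classical \cite{HLW}. The second is due, with other constants, to Aden-Ali \emph{et al.} \cite{ACSZ}, whose martingale argument we follow.

\begin{lemma}\label{l:loo}
Let $g$ be a weakly measurable predictor such that $g(s,\cdot)$ extends $s$ for every realizable $s$. For every realizable $P$,
\[
\E\,\er_P(g(s_n,\cdot))=\frac{\E\,M_g(s_{n+1})}{n+1}.
\]
If $M_g\le M$ on realizable samples, then with probability at least $1-\delta$ the plurality vote of $g(s_k,\cdot),\dots,g(s_{2k-1},\cdot)$ has error at most $(4M+8\ln(1/\delta))/k$. Ties are resolved in favour of the least label.
\end{lemma}

\begin{IEEEproof}
Predict each of $z_1,\dots,z_{n+1}$ from the others. Repeated points are predicted correctly, so there are $M_g(s_{n+1})$ errors. Exchangeability gives the first assertion.

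For $k<i\le2k$, put $e_i=\er_P(g(s_{i-1},\cdot))$, and let $\xi_i$ indicate that $g(s_{i-1},x_i)\ne y_i$. The multiset of $z_1,\dots,z_i$, together with $z_{i+1},\dots,z_{2k}$, determines $\xi_{i+1},\dots,\xi_{2k}$. Given these data, $\xi_i=1$ with probability at most $M/k$. Therefore
\[
\E\,2^{\sum\xi_i}\le(1+M/k)^k\le e^M.
\]
On the other hand, $\E[2^{-\xi_i}\mid z_1,\dots,z_{i-1}]=1-e_i/2\le e^{-e_i/2}$, so that
\[
\E\bigl[2^{-\sum\xi_i}e^{\sum e_i/2}\bigr]\le1.
\]
The Cauchy--Schwarz inequality yields $\E\,e^{\sum e_i/4}\le e^{M/2}$. By Markov's inequality, $\sum e_i\le2M+4\ln(1/\delta)$ with probability at least $1-\delta$. The vote errs only where at least half of the voters do.
\end{IEEEproof}

\subsection*{Proof of part 2) of Theorem \ref{th:main}}

Necessity of finite DS dimension is proved in \cite{DS} with finitely supported distributions, and involves no measurability. Conversely, let $\C$ be any class of DS dimension $d<\infty$.

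For $\beta<\cc$, the set $\{u\in\Sa:\alpha(u)\le\beta\}$ is universally measurable. It consists of realizable samples, so it contains no pseudo-cube on $d+1$ points. Let $f_\beta$ be the map given for this set by Lemma \ref{l:orient}, with $\Pi$ a point. For a realizable $s$ define
\begin{align*}
\tau(s)&=\max\{\alpha(u):u\subseteq s,\ |u|\le d+1\},\\
g(s,x)&=f_{\tau(s)}(s,x).
\end{align*}
Each hypothesis is universally measurable. Since $\tau(s)\le\alpha(s)$, on the set where $\alpha(s)\le\gamma$ the predictor is glued from the maps $f_\beta$, $\beta\le\gamma$. By Lemma \ref{l:bounded} it is weakly measurable.

Let $\beta=\tau(s)$ be attained at $u$. Removing a point of $s\setminus u$ does not change $\tau$, so the prediction at such a point is made by $f_\beta$. As $s$ is allowed for $f_\beta$, at most $d$ of these predictions are wrong. Hence
\[
M_g(s)\le|u|+d\le2d+1 .
\]
The plurality vote of Lemma \ref{l:loo} is again weakly measurable. It is PAC with sample complexity
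\[
2\left\lceil\frac{8d+4+8\ln(1/\delta)}{\epsilon}\right\rceil,
\]
as required. \done

\begin{remark}
Under MA, the class of Example \ref{ex:series} is thus learned by a weakly measurable rule with expected error at most $3/(n+1)$, for every realizable distribution.
\end{remark}

\section{Universal rates under Martin's Axiom}

Let $\C$ be a measurable class, so that the set $\Sa_0$ of realizable samples is analytic. We use the ordinal values introduced by Bousquet \emph{et al.} \cite{BHMHY} and adapted to pseudo-cubes in \cite{HMZ}.

Define decreasing families of sets $U_\eta$ and $V_\eta$, taking intersections at limit ordinals. Start with $U_0=\Sa_0$ and $V_0=\Sa_0\times\{0,1,\dots\}$.
\begin{itemize}
\item A sample $s\in U_\eta$ is in $U_{\eta+1}$ if there are $x$ and $y\ne y'$ such that $s\cup\{(x,y)\}$ and $s\cup\{(x,y')\}$ are in $U_\eta$.
\item A pair $(s,t)\in V_\eta$ is in $V_{\eta+1}$ if there is a pseudo-cube $Q$ on $t+1$ points such that $(s\cup q,t+1)\in V_\eta$ for all $q\in Q$.
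\end{itemize}
By induction, these sets are analytic for countable $\eta$, and each $U_\eta$ is closed under taking subsamples.

\begin{lemma}\label{l:rank}
If $\C$ has no infinite DSL tree, then $(\emptyset,0)\notin V_{\eta_0}$ for some countable $\eta_0$. If it has no infinite Littlestone tree, then $U_{\eta_0}=\emptyset$ for some countable $\eta_0$.
\end{lemma}

\begin{IEEEproof}
Consider the finite DSL trees with all leaves at the same depth. They form an analytic set in a standard Borel space of labelled trees. The relation of extending a tree by one level is analytic, and it is well-founded by assumption. Its rank is therefore countable \cite[Theorem 31.1]{Kechris}.

Suppose a tree has depth $t$, and $(s,t)\in V_\eta$ for the sample $s$ collected along each branch. Then the tree has rank at least $\eta$. This follows by induction on $\eta$, attaching a witnessing pseudo-cube to every leaf at the successor step. Applying this to the one-node tree gives the first claim. The same argument for Littlestone trees gives $\emptyset\notin U_{\eta_0}$, and hence the second.
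\end{IEEEproof}

In the next lemma, all parameters of the predictor are determined by a few sample points, as in a stable compression scheme \cite{BHMZ}.

\begin{lemma}\label{l:linear}
If $\C$ has no infinite DSL tree, it is learnable at rate $1/n$ by a weakly measurable rule.
\end{lemma}

\begin{IEEEproof}
For a realizable sample $p$, let $\rk(p,t)$ be the largest $\eta\le\eta_0$ with $(p,t)\in V_\eta$. This is a universally measurable function with countably many values. For $t\ge0$ and $\eta<\eta_0$ put
\[
A^{t,\eta}=\{(p,u):\rk(p,t)=\eta,\ (p\cup u,t+1)\in V_\eta\}.
\]
No section $A^{t,\eta}_p$ contains a pseudo-cube on $t+1$ points, since this would put $(p,t)$ in $V_{\eta+1}$. For each $\beta<\cc$, let $f_{t,\eta,\beta}$ be the map of Lemma \ref{l:orient} for this set, with $\Pi=\Sa$ and $d=t$.

Given a realizable $s$, call $(p,t)$ a \emph{candidate} if $p\subseteq s$ and $|p|\le t^2$. Select the candidate that minimizes first $\rk(p,t)$, then $t$, then $p$ in a fixed Borel linear order of $\Sa$. Denote its rank by $\eta$. We have $\eta<\eta_0$, because $(\emptyset,0)$ is a candidate. Put $\beta=\sup_{z\in s}\alpha(z)$ and
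\[
g(s,x)=f_{t,\eta,\beta}(p,s,x).
\]
The selection involves countably many universally measurable comparisons. Thus $g$ is weakly measurable, by Lemma \ref{l:bounded} and gluing.

If $u\subseteq s$ has $t+1$ elements, then $(p\cup u,t+1)$ is a candidate, so its rank is at least $\eta$. Hence $s$ is $p$-allowed. Fix a point of $s$ at which $\beta$ is attained. Removing any other point of $s\setminus p$ changes none of $p,t,\eta,\beta$. Consequently
\begin{equation}\label{eq:tt}
M_g(s)\le t^2+1+t.
\end{equation}

Now fix a realizable $P$. Let $\eta_*$ be the least ordinal for which there are $t_*$ and $0\le k\le t_*^2$ with
\[
q=\Pr[\rk(s_k,t_*)=\eta_*]>0,
\]
and fix such $t_*$ and $k$. Almost surely no candidate in $s_{n+1}$ has rank below $\eta_*$. Indeed, this event is a countable union of null events, indexed by $t$, a set of at most $t^2$ sample indices, and an ordinal below $\eta_*$.

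Suppose $k\geq 1$, and take $\lfloor(n+1)/k\rfloor$ disjoint blocks of $k$ examples. If some block, paired with $t_*$, has rank $\eta_*$, then almost surely the selected $t$ is at most $t_*$. By \eqref{eq:tt} and Lemma \ref{l:loo},
\[
\E\,\er_P(h_n)\le\frac{t_*^2+t_*+1}{n+1}+(1-q)^{\lfloor(n+1)/k\rfloor}.
\]
If $k=0$, the same bound holds without the last term.
\end{IEEEproof}

The exponential case needs no additional axiom. The predictor is the ordinal one of \cite{BHMHY,HMZ}.

\begin{lemma}\label{l:exp}
If $\C$ has no infinite Littlestone tree, it is learnable at rate $e^{-n}$ by a universally measurable rule.
\end{lemma}

\begin{IEEEproof}
For a realizable $s$, let $\rk(s)$ be the largest $\eta$ with $s\in U_\eta$. For each $x$ there is at most one $y$ with $s\cup\{(x,y)\}\in U_{\rk(s)}$. Predict this $y$. For fixed $\eta$, the existence of a $y$ in a given Borel set with $s\cup\{(x,y)\}\in U_\eta$ is an analytic condition on $(s,x)$. So the predictor is universally measurable.

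Let $\eta_*$ be the least value that some $\rk(s_k)$, $k\geq 1$, takes with positive probability. Fix such a $k$, and call this probability $q$. An error at $z_{n+1}$ forces $\rk(s_{n+1})<\rk(s_n)$, and so almost surely $\rk(s_n)>\eta_*$. Then none of $\lfloor n/k\rfloor$ disjoint blocks of $k$ examples has rank $\eta_*$. This has probability $(1-q)^{\lfloor n/k\rfloor}$.
\end{IEEEproof}

\subsection*{Proof of part 3) of Theorem \ref{th:main}}

The upper bounds are Lemma \ref{l:exp}, Lemma \ref{l:linear} and part 1). For countably many labels, \cite[Theorem 8]{HMZ} gives the following lower bounds. A nondegenerate measurable class is not learnable faster than $e^{-n}$. With an infinite Littlestone tree it is not learnable faster than $1/n$, and with an infinite DSL tree it requires arbitrarily slow rates.

Nondegeneracy and an infinite tree are witnessed by countably many points and concepts. These concepts take countably many labels at these points. Restrict a given rule to this countable problem, replacing any other predicted label by one of the retained labels. The restricted rule is automatically measurable, and its error is no larger. Distributions realizable for the restricted class are realizable for $\C$, so the lower bounds carry over. \done

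\section{Non-learnability under measure extension}

Consider the following statement.
\begin{quote}
(ME) For every countable family of subsets of $[0,1]$, Lebesgue measure extends to a countably additive measure on a $\sigma$-algebra containing this family.
\end{quote}
Carlson \cite{Carlson} proved that ZFC$+$ME is consistent if ZFC is. By the isomorphism theorem, ME transfers to every non-atomic Borel probability measure on a standard Borel space.

\begin{example}\label{ex:bits}
Let $\Omega=\prod_{k\ge1}\Omega_k$, where $|\Omega_k|=2^k$, and let $\mu$ be the product of the uniform measures. Let $Y=\F_2^{\N}$. Let $\Theta=\prod_k\F_2^{\Omega_k}$, a compact group with Haar probability measure $\lambda$. The class consists of the continuous concepts
\[
c_\theta(x)=(\theta_k(x(k)))_{k\geq 1},\qquad\theta\in\Theta .
\]
By Fubini's theorem, $\mu\{c_\theta=c_{\theta'}\}=0$ for $\lambda\otimes\lambda$-almost every pair $(\theta,\theta')$.
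\end{example}

\begin{lemma}\label{l:ac}
Draw $\bar x=(x_1,\dots,x_n)$ from $\mu^{\otimes n}$. Then draw $\zeta$ uniformly from the closed subgroup
\[
\{\theta\in\Theta:c_\theta(x_j)=0\text{ for all }j\le n\}.
\]
The law of $\zeta$ is absolutely continuous with respect to $\lambda$.
\end{lemma}

\begin{IEEEproof}
The coordinates $\zeta_k$ are independent. Put $T=\{x_1(k),\dots,x_n(k)\}$, and let $T'$ be an independent copy of $T$. The density of $\zeta_k$ is
\[
\phi_k(\theta_k)=\E\bigl[2^{|T|}\mathbf 1\{\theta_k|_T=0\}\bigr].
\]
Therefore
\[
\int\phi_k^2\,d\lambda=\E\,2^{|T\cap T'|}\le1+2^nn^22^{-k}.
\]
The martingale $\phi_1\cdots\phi_k$ is thus bounded in $L^2(\lambda)$, and its limit is a density for $\zeta$.
\end{IEEEproof}

\begin{lemma}\label{l:me}
Under ME, no weakly measurable rule learns the class of Example \ref{ex:bits}.
\end{lemma}

\begin{IEEEproof}
Suppose one does. By Markov's inequality and inner regularity, for each $\theta$ we can choose compact sets $F_n(\theta)\subseteq\Omega^n$ with $\mu^{\otimes n}(F_n(\theta))\to1$ and the following property: on every $\bar x\in F_n(\theta)$, labelled by $c_\theta$, the rule has error less than $1/2$.

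The compact subsets of $\Omega^n$ form a compact metrizable space, on which $F\mapsto\mu^{\otimes n}(F)$ is Borel. By ME, $\lambda$ extends to a measure $\nu$ for which all the maps $\theta\mapsto F_n(\theta)$ are measurable. By dominated convergence, we can fix $n$ with
\begin{equation}\label{eq:half}
\int\mu^{\otimes n}(F_n(\theta))\,d\nu(\theta)>\frac12 .
\end{equation}
Let $\kappa$ be the Borel law of $(\theta,F_n(\theta))$ under $\nu$. Its first marginal is $\lambda$. Let $\kappa_\theta$ be the conditional law of the second coordinate given the first.

Draw $(\bar x,\zeta)$ as in Lemma \ref{l:ac}, draw $\theta$ independently from $\lambda$, and put $\theta'=\theta+\zeta$. Then $c_\theta$ and $c_{\theta'}$ agree on $\bar x$. Given all this, draw $F$ and $F'$ independently from $\kappa_\theta$ and $\kappa_{\theta'}$. By invariance of $\lambda$, each of the pairs $(\theta,F)$ and $(\theta',F')$ has law $\kappa$ and is independent of $\bar x$. By \eqref{eq:half}, the event $\bar x\in F\cap F'$ has positive probability.

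By Lemma \ref{l:ac}, the law of $(\theta,\theta')$ is absolutely continuous with respect to $\lambda\otimes\lambda$. So the law of $((\theta,F),(\theta',F'))$ is absolutely continuous with respect to $\kappa\otimes\kappa$. Let $B$ be the Borel set of all $((\theta,F),(\theta',F'))$ such that
\begin{itemize}
\item $c_\theta$ and $c_{\theta'}$ agree on some $\bar x\in F\cap F'$, which is a closed condition, and
\item $\mu\{c_\theta=c_{\theta'}\}=0$.
\end{itemize}
We have shown that $\kappa\otimes\kappa(B)>0$.

Every Borel set of positive $\kappa$-measure contains a point of the form $(\theta,F_n(\theta))$. By Fubini's theorem, we can apply this first to the set of points whose $B$-section has positive measure, and then to the resulting section. We obtain $\theta,\theta'$ with
\[
((\theta,F_n(\theta)),(\theta',F_n(\theta')))\in B.
\]
On the corresponding $\bar x$ the rule receives the same input for both targets. Its hypothesis has error less than $1/2$ against each of them. This is impossible, since they differ almost everywhere.
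\end{IEEEproof}

\begin{remark}
Only the existence of the sets $F_n(\theta)$ was used. The lemma therefore also excludes rules with no measurability at all, if error is understood as outer measure and confidence as inner probability.
\end{remark}

\subsection*{Proof of Theorem \ref{th:indep}}

Both MA and ME are consistent relative to ZFC. Under MA the rule exists, by part 1) of Theorem \ref{th:main}. Under ME it does not, by Lemma \ref{l:me}. \done

\section{Conclusion}

With uncountably many labels, the answer to the questions of \cite{HMZ} depends on the measurability asked of the learner. Universally measurable rules can fail completely on a compact class of DS dimension one. Weakly measurable rules achieve universal consistency, PAC sample complexity of optimal order and the optimal universal rates under Martin's Axiom. Their universal consistency, and with it the trichotomy, is undecidable in ZFC.

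The class used for the independence result has infinite DS dimension. We do not know whether ZFC alone proves that every measurable class of finite DS dimension, with a standard Borel label space, has a weakly measurable PAC rule.

\end{document}
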